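# Sharp Limits of Robust Loss Functions in Marginal Gene-Environment Interaction Analysis

Claude

*Autonomous unpublished manuscript*

**Running title**: Limits of robust G-E interaction analysis

## Abstract

Gene-environment (G×E) interactions for prognosis are often sought by fitting one regression per gene, with a robust loss to guard against contaminated outcomes. Chai et al. (2015) proposed the exponential squared loss for this purpose. We determine how accurately this strategy can recover a true interaction. The covariates are bounded. The linkage block of the gene is independent of the environment and of the other blocks, and contains no other interacting gene. The remaining effects and the error have $k\ge2$ bounded moments. A fraction $\varepsilon$ of the outcomes is contaminated, in a way that may depend on the covariates.

Among all bowl-shaped losses of at most polynomial growth, the smallest worst-case bias of the population interaction coefficient has exact order $\varepsilon^{(k+1)/(k+2)}$. For the optimally tuned exponential squared loss, the exponent is $\min\{(k+1)/(k+2),4/5\}$. In a four-gene example, no tuning of its penalized population criterion selects a true interaction of order $\varepsilon^{4/5}$ without also selecting a false one. A periodic cosine loss, minimized over a ball, has bias of order $\varepsilon$, which no method can improve. The upper bounds extend to finite samples and ultrahigh dimension under independent censoring with sufficient follow-up.

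## Introduction

The effect of a gene on survival may change with exposures such as smoking. Profiling studies measure many more genes than subjects, so such interactions are commonly examined one gene at a time. Recorded survival times can also be wrong, which makes robust estimation attractive.

Let $T$ be the logarithm of the event time, $X=(X_1,\ldots,X_q)^\top$ the environmental variables, and $Z_1,\ldots,Z_p$ the genes. For gene $j$, marginal analysis regresses $T$ on $\mathbf u_j=(1,X^\top,Z_j,Z_jX^\top)^\top$. Chai et al. (2015) combined the exponential squared loss of Wang et al. (2013), the Kaplan-Meier weights of Stute (1993), and a Lasso penalty. Their theory compares the estimate with the population optimizer of the same loss. It does not address how far that optimizer is from the true interaction, how much contamination can be tolerated, or whether another loss would do better.

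These questions matter because a marginal model treats the other genes as noise. One part of this noise depends on $Z_j$, through linked genes. Another depends on $X$, through interactions elsewhere in the genome. A fit keeps the two parts out of the interaction term when its measure of location is additive over independent sums. The mean is additive, but robust locations usually are not. For example, a standard exponential variable has median $0.693$, while the sum of two independent copies has median $1.678$. A robust fit can therefore report an interaction in a region that has none, even with clean data.

The closest quantitative results concern means and mean regression. With $k$ moments, the Huber loss with threshold $M$ has bias $O(M^{1-k})$ (Fan et al., 2017). Balancing this against contamination gives the error $\varepsilon^{1-1/k}$, which is optimal for a mean (see Mathieu, 2022). Both papers also note that the bias of smooth losses such as Catoni's stops improving after the third moment. Chen et al. (2020) proved a lower bound for convex losses using unbalanced designs. In genetics, spurious interactions are known to arise from gene-environment dependence (Dudbridge and Fletcher, 2014) and from imperfect linkage (de los Campos et al., 2019). Those mechanisms affect least squares, whereas the one studied here does not. That additivity is restrictive is known from work on insurance premiums (Gerber, 1974) and monotone statistics (Mu et al., 2024). These characterizations give no rates and do not cover redescending scores.

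Under the conditions stated below, we find the exact price of robustness for an interaction. The main result is a lower bound for every bowl-shaped loss, with no convexity, symmetry or smoothness required. A matching upper bound improves the rate $\varepsilon^{1-1/k}$ to $\varepsilon^{1-1/(k+2)}$. The exponential squared loss attains this rate exactly when $k\le3$. A cosine loss, which is not bowl-shaped, attains the rate $\varepsilon$. That loss is the functional least squares criterion of Chambers and Heathcote (1981); see also Welsh and Nicholls (1986). It works here because characteristic functions factorize, a fact that Bonhomme and Sauder (2011) used for difference-in-differences models.

## Limits of robust identification

### Data and model settings

We consider genes $j$ for which
$$T=A_j+B_j+Z_jX^\top\gamma_j,\qquad (A_j,Z_j)\text{ is independent of }(B_j,X).\tag{1}$$
The vector $\gamma_j\in\mathbb R^q$ is the true interaction. To interpret (1), take the joint accelerated failure time (AFT) model
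$$T=\alpha_0+X^\top\alpha+\sum_l Z_l(\beta_l+X^\top\gamma_l)+\xi .$$
Suppose that $X$, the error $\xi$, and the linkage blocks are mutually independent, and that no other gene in the block of $j$ has an interaction. Then (1) holds, with $A_j$ the sum of the main effects in that block.

Let $T^\circ$ be the possibly contaminated value of $T$, and let $C$ be the log censoring time. For each of $n$ subjects we observe the covariates, $y_i=\min(T_i^\circ,C_i)$ and $\delta_i=1(T_i^\circ\le C_i)$. With the $y_i$ in increasing order, the Kaplan-Meier weights are
$$\omega_i=\frac{\delta_i}{n-i+1}\prod_{l<i}\Big(\frac{n-l}{n-l+1}\Big)^{\delta_l}.$$

### Penalized robust estimation

**Loss function.** We call $\rho:\mathbb R\to[0,\infty)$ *bowl-shaped* if it is nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$, not almost everywhere constant, and of at most polynomial growth. Examples are the squared, quantile, Huber, Tukey and exponential squared losses.

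For the upper bounds we use three losses, specified by $\rho(0)=0$ and the score $\psi=\rho'$.

- **(E)** Exponential squared: $\psi(r)=re^{-r^2}$.
- **(H)** Smoothed Huber: a fixed smooth, odd, nondecreasing $\psi$, equal to $r$ on $[-1,1]$ and constant on $[2,\infty)$.
- **(S)** Cosine: $\psi(r)=\sin r$.

At scale $M$, write $\rho_M(r)=M^2\rho(r/M)$ and $\psi_M=\rho_M'$.

**Penalized estimation.** Let $\hat\zeta_j$ minimize
$$\sum_{i=1}^n\omega_i\,\rho_M(y_i-\mathbf u_{i,j}^\top\zeta)+\lambda\|\zeta\|_1,\tag{2}$$
and let $\hat\gamma_j$ be its last $q$ coordinates. For (E) and (H), the minimization is unrestricted. For (S), it is over $\mathcal B=\{\|\zeta\|_1\le M/8\}$. Case (E) is the estimator of Chai et al. (2015), with $\theta=M^2$ and a rescaled $\lambda$.

**Bias.** For a loss $\rho$, let $\gamma_j^\rho$ be the interaction part of a minimizer of the population risk
$$E\{\rho(T^\circ-\mathbf u_j^\top\zeta)-\rho(T^\circ)\},$$
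again over $\mathcal B$ in case (S). The bias is $\|\gamma_j^\rho-\gamma_j\|_\infty$. It is infinite if the risk is undefined or has no minimizer.

**Sensitivity.** For a bowl-shaped $\rho$, put $R_0(x)=E\rho(\xi+x)$ with $\xi$ standard logistic. We assume that $R_0$ has a minimizer $x_0$, since otherwise the bias is already infinite when $T=\xi$. Lemma 1 in the Appendix shows that $x_0$ is unique and $R_0''(x_0)>0$. Define
$$\Gamma(\rho)=\sup_x|R_0'(x)|\,/\,R_0''(x_0).$$
This is at most the usual gross-error sensitivity at the logistic law. It is finite for Lipschitz losses and for bounded losses.

### Lower and upper bounds

We use the following conditions.

**C1.** Model (1) holds, with $E|A_j|^k\le\sigma^k$, $E|B_j|^k\le\sigma^k$ and $\|\gamma_j\|_1\le\sigma$, for a fixed real $k\ge2$.

**C2.** The dimension $q$ is fixed, $Z_j$ and all $X_l$ lie in $[-1,1]$, and $E\mathbf u_j\mathbf u_j^\top\succeq\kappa I$ for a fixed $\kappa\in(0,1]$.

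**C3.** With probability $1-\varepsilon$, independently of $(T,X,Z)$, we have $T^\circ=T$. Otherwise $T^\circ$ is arbitrary. It may depend on $(T,X,Z)$ and may equal $T$.

**C4.** The subjects are independent and identically distributed. The censoring time is independent of $(T^\circ,X,Z)$ and has no finite atoms. For some $\tau\le\infty$ and a fixed $g>0$, $T\le\tau$ almost surely and $\Pr(C\ge\tau)\ge g$.

**Remark 1.** Rescaling $T$ changes $\sigma$ and maps each family of losses to itself. We therefore fix $\sigma$ at a large value depending only on $k$. Condition C4 is needed only for finite-sample statements. It includes uncensored data, with $C=\tau=\infty$.

**Theorem 1.** *There is $c>0$, depending only on $k$, such that the following hold for every bowl-shaped loss $\rho$.*

*(i) If $\Gamma(\rho)<\infty$, there is an uncontaminated law satisfying C1-C2, with $\gamma_1=0$, for which*
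$$\|\gamma_1^\rho\|_\infty\ge c\,\Gamma(\rho)^{-(k+1)}.$$

*(ii) For every $\varepsilon\in(0,1)$, there is a law satisfying C1-C3, with $\gamma_1=0$, for which every population minimizer has*
$$\|\gamma_1^\rho\|_\infty\ge c\,\varepsilon^{(k+1)/(k+2)}.$$

The constant is uniform in $\rho$, so the whole shape of the loss may be chosen as a function of $\varepsilon$. The laws in the proof have a balanced binary design, so leverage plays no part.

For the upper bounds, define
$$a(M)=M^{-\min(k,3)-1}\ \text{ for (E)},\qquad a(M)=M^{-k-1}\ \text{ for (H)},\qquad a(M)=0\ \text{ for (S)}.$$

**Theorem 2.** *Assume C3-C4, and use (E), (H) or (S). There are $c,K>0$, depending only on $k,q,\kappa,g$ and $\psi$, with the following property. Suppose that $M\ge K$, $0\le\lambda\le1$, $L\ge2$ and $\varepsilon+L/n\le c$. Then, with probability at least $1-Kpe^{-L}$, every gene satisfying C1-C2 has*
$$\|\hat\gamma_j-\gamma_j\|_\infty\le K\Big\{\sqrt{L/n}+\lambda+M(\varepsilon+L/n)+a(M)\Big\}.\tag{3}$$
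*Under C1-C3 alone, if $M\ge K$ and $\varepsilon\le c$, the bias of $\rho_M$ is at most $K\{M\varepsilon+a(M)\}$.*

Loss (H) has sensitivity of order $M$, so Theorem 1(i) is sharp. To optimize (3), take $M=(\varepsilon+L/n)^{-1/(s+2)}$, with $s=\min(k,3)$ for (E) and $s=k$ for (H). For (S), take $M$ to be a large constant. With $\lambda=O(\sqrt{L/n})$, the errors are of order at most
$$\sqrt{L/n}+\varepsilon^{(s+1)/(s+2)}\quad\text{for (E) and (H)},\qquad \sqrt{L/n}+\varepsilon\quad\text{for (S)}.$$
Here $L$ can be of order $\log p$. Among genes satisfying C1-C2, thresholding at the bound in (3) selects no false interaction and retains every interaction larger than twice that bound.

Standard arguments show that the rate of (S) cannot be improved.

**Proposition 1.** *Let $2\le p\le e^n$ and $\varepsilon\le1/2$. For any estimator, there is an uncensored law satisfying C1-C4 for all genes under which*
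$$\max_j\|\hat\gamma_j-\gamma_j\|_\infty\ge c\big(\varepsilon+\sqrt{\log p/n}\big)$$
*with probability at least $c$, where $c>0$ is absolute. Every functional of the observed law has worst-case bias at least $\varepsilon/2$.*

These results, together with Theorem 3 below, give Table 1.

*Table 1. Exact order, as $\varepsilon\to0$, of the smallest worst-case bias under C1-C3.*

| Methods allowed | General $k$ | $k=2$ | $k=8$ | Attained by |
|---|---|---|---|---|
| Exponential squared loss, any $\theta$ | $\varepsilon^{\min\{(k+1)/(k+2),\,4/5\}}$ | $\varepsilon^{3/4}$ | $\varepsilon^{4/5}$ | (E) |
| Any bowl-shaped loss | $\varepsilon^{(k+1)/(k+2)}$ | $\varepsilon^{3/4}$ | $\varepsilon^{9/10}$ | (H) |
| Any method | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | (S) |

### Computation

On the event in Theorem 2, criterion (2) is strongly convex on $\mathcal B$ for all three losses, and its minimizer over $\mathcal B$ is $\hat\zeta_j$. Each gene thus requires one convex problem in $2q+2$ variables. The scale of (S) does not need to be adapted to $\varepsilon$, $n$ or $p$.

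## Analysis of a four-gene example

Theorem 1 chooses the law after the loss. For the exponential squared loss, a single law defeats all values of both tuning parameters.

Let $q=1$, and let $X,Z_1,Z_3,Z_4$ be independent random signs. Let $Z_2$ be $1(Z_1=1)$ times an independent Bernoulli$(1/3)$ variable. With an independent error $\xi\sim N(0,1/2)$, set
$$T=h\{3Z_2-1(Z_1=1)\}+h\,1(X=1)Z_3+\gamma_4Z_4X+\xi,\qquad \gamma_4=\frac{h^5\varepsilon^{4/5}}{20}.$$
This is a joint AFT model in which only genes 3 and 4 interact with $X$. Genes 1 and 2 form a block that is independent of everything else. For subjects with $Z_1=X=1$, contamination adds $M_0=\varepsilon^{-1/5}$ to the error with probability $\varepsilon$. For small $h$, genes 1 and 4 satisfy C1-C3 for every $k$.

**Theorem 3.** *There are absolute constants $h,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. For all $\theta>0$, $\lambda\ge0$ and $j\in\{1,4\}$, the criterion*
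$$E\exp\{-(T^\circ-\mathbf u_j^\top\zeta)^2/\theta\}-\lambda\|\zeta\|_1$$
*has a unique maximizer. Its interaction coefficient $\tilde\gamma_j(\lambda,\theta)$ satisfies:*

*(i) $\tilde\gamma_1(0,\theta)\ge5\gamma_4$, although $\gamma_1=0$;*

*(ii) if $\tilde\gamma_4(\lambda,\theta)\ne0$, then $\tilde\gamma_1(\lambda,\theta)\ne0$.*

When $\theta$ is small, the false interaction comes from the failure of additivity. When $\theta$ is large, it comes from contamination. The two effects have the same sign, so no intermediate value cancels them. A penalty large enough to remove the false interaction also removes the true one.

## Discussion

Under C1-C3, the approach of Chai et al. (2015) can be improved in three stages. Tuning $\theta$ reduces the worst-case bias to order $\varepsilon^{4/5}$ at best. Another bowl-shaped loss improves the order only if $k>3$, and it cannot go beyond $\varepsilon^{(k+1)/(k+2)}$. Order $\varepsilon$ requires giving up the bowl shape. The proof explains why: approximate additivity forces a bounded score to follow the recurrence of a sine wave, and a sine wave changes sign.

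The results have limitations. Theorems 1 and 3 concern population coefficients, and Theorem 1 does not cover a loss selected from the data. The lower bounds in $\varepsilon$ use contamination that depends on the covariates, whereas Chai et al. (2015) simulated contamination that does not. Theorem 1(i) needs no contamination. Genes linked to another interacting gene generally fall outside (1). The constants are not optimized, and we have not measured the size of these effects in real data.

# Appendix

## Proof of Theorem 1

The first lemma is a quantitative form of the variation-diminishing property of the logistic kernel (Karlin, 1968). Its constants do not depend on the loss.

**Lemma 1.** *The minimizer $x_0$ is unique and $R_0''(x_0)>0$. Put*
$$R(x)=\frac{R_0(x_0+x)-R_0(x_0)}{R_0''(x_0)},\qquad \Psi=R',\qquad \Gamma=\sup|\Psi|=\Gamma(\rho),\qquad h_0=\frac1{250}.$$
*Then:*

*(a) $x\Psi(x)>0$ for $x\ne0$;*

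*(b) $1/2\le\Psi'\le3/2$ on $[-h_0,h_0]$;*

*(c) $|\Psi(x)|\le e^{|x'-x|}|\Psi(x')|$ whenever $x$ lies between $0$ and $x'$;*

*(d) $|\Psi'|\le30\Gamma$.*

*Proof.* The logistic density $f(t)=e^t/(1+e^t)^2$ satisfies $|f'|\le f$ and $|f''|\le f$. Let $d\rho$ be the distributional derivative of $\rho$. Integration by parts gives $R_0'(x)=\int f(t-x)\,d\rho(t)=f(x)V(x)$, where
$$V(x)=\int e^t\Big(\frac{1+e^x}{e^t+e^x}\Big)^2d\rho(t),\qquad V'(x)=\int\frac{2e^{t+x}(1+e^x)}{(e^t+e^x)^3}\,(e^t-1)\,d\rho(t).$$
Polynomial growth justifies these operations.

The measure $(e^t-1)\,d\rho(t)$ is nonnegative. If it were zero, $d\rho$ would be a nonzero multiple of the point mass at $0$, and $R_0'$ would have no zero. Hence $V'>0$. This proves uniqueness, (a), and $R_0''(x_0)=f(x_0)V'(x_0)>0$. Monotonicity of $V$ and $|f'|\le f$ give (c).

The kernel in $V'$ has logarithmic derivative in $x$ equal to
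$$1+\frac{e^x}{1+e^x}-\frac{3e^x}{e^t+e^x}\in(-2,2),$$
so $|V''|\le2V'$. For $|x-x_0|\le1$, we obtain $f(x)\le ef(x_0)$ and $\max\{|V(x)|,V'(x)\}\le e^2V'(x_0)$. Since $|R_0'''|\le f|V|+4fV'$, it follows that $|\Psi''|\le5e^3$ on $[-1,1]$. With $\Psi'(0)=1$, this gives (b).

Finally, $V'(x)\le e^2\{V(x+1)-V(x)\}$. Therefore
$$|R_0''|\le f|V|+fV'\le\{1+e^2(e+1)\}\sup|R_0'|,$$
which gives (d). $\square$

**Step 1: reduction to four cells.** It suffices to treat $q=1$. For larger $q$, add independent random signs $X_2,\ldots,X_q$. Given their values, any predictor is a predictor for $q=1$, with the same coefficient of $Z_1X_1$. It minimizes the full risk exactly when all these conditional predictors minimize the risk for $q=1$.

Let $Z_1$ and $X$ be random signs, let $A',B'$ have finitely supported laws $\mu,\nu$, and let $\xi$ be standard logistic, all independent. Set
$$T=1(Z_1=1)A'+1(X=1)B'+\xi.\tag{4}$$
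Then (1) holds with $\gamma_1=0$, and $E\mathbf u_1\mathbf u_1^\top=I$.

The regression is saturated, so the four cells of $(Z_1,X)$ are fitted separately. In a cell where $T-\xi$ has law $\pi$, the fitted value is $m(\pi)-x_0$, where $m(\pi)$ minimizes
$$F_\pi(m)=\int R(a-m)\,\pi(da).$$
In the cell $Z_1=X=-1$ the minimizer is $0$. Thus
$$4\gamma_1^\rho=m(\mu*\nu)-m(\mu)-m(\nu).\tag{5}$$

**Step 2: locating the minimizers.** In Steps 2–4, assume $\Gamma<\infty$. Put $h=h_0/20$. By Lemma 1(b), $\Gamma\ge10h$. As $k\ge2$, we can choose $\eta=c_k\Gamma^{-k}$, with $c_k>0$ depending only on $k$, such that
$$\eta\Gamma\max(57\Gamma,1)\le h^2,\qquad \eta(57\Gamma)^k\le1.$$
In particular, $\eta\le h/10$.

Suppose that $\pi$ is supported in $[-57\Gamma,57\Gamma]$ and has mass at least $1-\eta$ on $[-2h,2h]$. We claim that $m(\pi)$ exists, is unique, and satisfies
$$\tfrac14|m(\pi)|\le\Big|\int\Psi\,d\pi\Big|\le2|m(\pi)|.\tag{6}$$
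Indeed, $x^2/4\le R(x)\le3x^2/4$ on $[-h_0,h_0]$, and $0\le R(x)\le\Gamma|x|$ everywhere. Hence $F_\pi(0)\le4h^2$. By Lemma 1(a), $F_\pi(m)\ge16(1-\eta)h^2$ for $|m|\ge10h$. All minimizers therefore lie in $(-10h,10h)$. On that interval, Lemma 1(b) and (d) give
$$\tfrac14\le\tfrac12(1-\eta)-30\eta\Gamma\le F_\pi''\le\tfrac32+30\eta\Gamma\le2.$$
Since $F_\pi'(0)=-\int\Psi\,d\pi$, the claim follows.

**Step 3: a recurrence for the score.** Let $\nu$ put mass $w$ at $h$ and mass $1-w$ at $-h$, where $w\Psi(h)+(1-w)\Psi(-h)=0$. By Lemma 1(b), $w\in[1/4,3/4]$. Replacing $\rho(r)$ by $\rho(-r)$ and $T$ by $-T$ exchanges $w$ and $1-w$, so we may assume $w\le1/2$.

Put $J=\lceil13\Gamma/h\rceil\le14\Gamma/h$. For $1\le l\le4J$, let $\mu_l$ put mass $\eta$ at $lh$, mass
$$\eta_l=\eta\Psi(lh)/|\Psi(-h)|\le2\eta\Gamma/h\le2h$$
at $-h$, and the rest at $0$. Then $\int\Psi\,d\mu_l=0$. Also $\int|a|^k\mu_l(da)\le2$, so (4) with the pair $(\mu_l,\nu)$ satisfies C1.

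Step 2 applies to $\nu$, $\mu_l$ and $\mu_l*\nu$, and gives $m(\nu)=m(\mu_l)=0$. By (5), it suffices to bound from below
$$\Delta=\max_{1\le l\le4J}|m(\mu_l*\nu)|.$$

Write $\Psi_\nu(x)=w\Psi(x+h)+(1-w)\Psi(x-h)$, and let $b_0=\Psi_\nu(-h)/\Psi(-h)>0$. Because $\Psi_\nu(0)=0$,
$$\int\Psi\,d(\mu_l*\nu)=\eta\{\Psi_\nu(lh)-b_0\Psi(lh)\}.$$
By (6), the left side is at most $2\Delta$ in absolute value.

Set $r=\sqrt{(1-w)/w}\in[1,\sqrt3]$ and $v_l=r^{-l}\Psi(lh)$. Since $wr=(1-w)/r=\sqrt{w(1-w)}>2/5$, we obtain
$$v_{l+1}+v_{l-1}=bv_l+d_l,\qquad |d_l|\le5\Delta/\eta\qquad(1\le l\le4J),\tag{7}$$
where $b=b_0/\sqrt{w(1-w)}>0$. Moreover,
$$v_0=0,\qquad v_1\ge h/4,\qquad 0<v_l\le\Gamma\quad(l\ge1).\tag{8}$$

**Step 4: the errors in the recurrence cannot be small.** Suppose that $\Delta\le\eta v_1/(40J)$. Then $\sum_{l\le4J}|d_l|\le v_1/2$. Define $U_0=0$, $U_1=1$ and $U_{l+1}=bU_l-U_{l-1}$. Solving (7) gives
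$$v_l=v_1U_l+\sum_{i=1}^{l-1}U_{l-i}d_i.$$

*Case 1: $b\ge2\cos\{\pi/(2J)\}$.* Then $U_l$ is $\sin(l\phi)/\sin\phi$ with $0<\phi\le\pi/(2J)$, or $l$, or $\sinh(l\phi)/\sinh\phi$ with $\phi>0$. In each case $0\le U_l\le U_J$ for $l\le J$, and $U_J\ge2J/\pi$. Hence
$$v_J\ge U_Jv_1/2\ge Jh/(4\pi)>\Gamma,$$
contrary to (8).

*Case 2: $0<b<2\cos\{\pi/(2J)\}$.* Then $b=2\cos\phi$ with $\pi/(2J)<\phi<\pi/2$, and $U_l=\sin(l\phi)/\sin\phi$. Some integer $l\le4J$ has $l\phi\in[5\pi/4,7\pi/4]$. For that $l$,
$$v_l\sin\phi\le-v_1/\sqrt2+v_1/2<0,$$
again contrary to (8).

Therefore $\Delta>\eta v_1/(40J)\ge c_kh^2\Gamma^{-(k+1)}/2240$. This proves (i), with a constant that we call $c_1$.

**Step 5: contamination.** Let $\delta=c_2\varepsilon^{(k+1)/(k+2)}$ with $0<c_2\le h_0$. Take $T=\xi$. Let contamination add a constant $a$ when $Z_1=X=1$, and do nothing otherwise. The possible values of $4\gamma_1^\rho$ are then the minimizers of
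$$(1-\varepsilon)R(-m)+\varepsilon R(a-m).$$
If, for some $a$, no minimizer lies in $[-\delta,\delta]$, then (ii) holds.

Otherwise, for every $a$ there is $m\in[-\delta,\delta]$ with
$$\varepsilon|\Psi(a-m)|=(1-\varepsilon)|\Psi(-m)|\le3\delta/2.$$
For $x>0$ choose $a=x+\delta$, and for $x<0$ choose $a=x-\delta$. Lemma 1(c) gives $|\Psi(x)|\le\frac32e^{2\delta}\delta/\varepsilon$, so $\Gamma\le2\delta/\varepsilon$. Part (i) now provides an uncontaminated law, which is allowed by C3, with
$$|\gamma_1^\rho|\ge c_1\{\varepsilon/(2\delta)\}^{k+1}=c_1(2c_2)^{-(k+1)}\varepsilon^{(k+1)/(k+2)}.$$
This proves (ii). $\square$

## Proof of Theorem 2

Constants denoted by $K$ may change from line to line. The bias is governed by the failure of the sine addition formula,
$$D_M(a,b)=\psi_M(a+b)-\psi_M(a)\psi_M'(b)-\psi_M'(a)\psi_M(b).$$

**Lemma 2.** *For (S), $D_M=0$. For (E) with $s=\min(k,3)$, and for (H) with $s=k$,*
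$$|D_M(a,b)|\le KM^{-s-1}a^2b^2(|a|+|b|)^{s-2}.$$
*For (E), there is also $\vartheta\in[0,1]$, depending on $(a,b,M)$, such that*
$$D_M(a,b)=2M^{-4}a^2b^2(a+b)\exp\{-(a^2+b^2+2\vartheta ab)/M^2\}.\tag{9}$$

*Proof.* Since $D_M(a,b)=MD_1(a/M,b/M)$, we may take $M=1$. Case (S) is the addition formula.

For (E), direct calculation gives
$$D_1(a,b)=(a+b)e^{-a^2-b^2}(e^{-2ab}-1+2ab),$$
and Taylor's theorem yields (9). As $a^2+b^2+2\vartheta ab\ge(a+b)^2/2$, we have $|D_1|\le2a^2b^2\min(1,|a+b|)$. This suffices for $2\le s\le3$.

For (H), $\psi(0)=\psi''(0)=0$ and $\psi'(0)=1$. Thus $D_1$ and $\partial_bD_1$ vanish on $b=0$, while $D_1$ and $\partial_aD_1$ vanish on $a=0$. The derivative $\partial_a^2\partial_b^2D_1$ is bounded, so $|D_1|\le Ka^2b^2$. Finally, $D_1=0$ when $|a|+|b|\le1$. $\square$

The next lemma handles censoring through the redistribution algorithm of Efron (1967). We use Freedman's (1975) inequality in the following form. If martingale differences are bounded by $b$ and have total conditional variance at most $v$, their sum exceeds $\sqrt{2vL}+2bL/3$ in absolute value with probability at most $2e^{-L}$.

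**Lemma 3.** *Fix log event times $t_1,\ldots,t_n$, of which $n_\tau$ exceed $\tau$. Attach to the subjects fixed numbers $f_i$, with $|f_i|\le b$ and $n^{-1}\sum f_i^2\le v$. Let the censoring times be as in C4, and let $\omega_i$ be the weight of subject $i$. For $L\ge2$, with probability at least $1-3e^{-L}$,*
$$\Big|\sum_i\omega_if_i-\frac1n\sum_if_i\Big|\le K\Big\{\sqrt{vL/n}+b(L+n_\tau)/n\Big\},$$
*where $K$ depends only on $g$.*

*Proof.* Give each subject mass $1/n$. At each observed censoring, divide the censored subject's mass equally among the others still at risk, or discard it if there are none. The final masses are the $\omega_i$.

Let $N_s$ be the number at risk at the $s$th censoring. Call that censoring *early* if it occurs before $\tau$ and $N_s\ge L$. Early censorings precede all others. After the $s$th early censoring, each subject at risk has mass
$$w_s=w_{s-1}N_s/(N_s-1),\qquad w_0=1/n.$$

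Censorings occur with intensity $N(t)\,d\Lambda(t)$. Here $N(t)$ is the number at risk, and the cumulative hazard of $C$ satisfies $\Lambda(\tau-)\le\log(1/g)$. For $N\ge L$, we have $N(e^{L/N}-1)\le2L$. The exponential supermartingale of this counting process therefore gives
$$E\exp\Big(L\sum_{s\text{ early}}1/N_s\Big)\le g^{-2L}.$$
So $\sum_{s\text{ early}}1/N_s\le1+2\log(1/g)$ with probability at least $1-e^{-L}$. Since $\log\{N/(N-1)\}\le2/N$ for $N\ge2$, on this event $nw_s\le G:=e^2g^{-4}$ for all early $s$.

Given the past and the time of the $s$th censoring, the censored subject $I_s$ is uniform on the risk set. An early censoring changes the weighted sum by $w_s(\bar f_s-f_{I_s})$, where $\bar f_s$ is the average over that set. Retain only the changes for which $s$ is early and $nw_s\le G$. Both conditions are determined before $I_s$ is drawn. The retained changes are thus martingale differences, bounded by $2bG/n$. Their total conditional variance is at most
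$$nv\sum_s\frac{w_s^2}{N_s}=nv\sum_sw_s(w_s-w_{s-1})\le G^2v/n,$$
where the sums run over the retained indices. Freedman's inequality bounds the sum of these changes.

At the first censoring that is not early, at most $L+n_\tau$ subjects are at risk. On the event above, each has mass at most $G/n$. This censoring and all later ones together alter the weighted sum by at most $2bG(L+n_\tau)/n$. $\square$

We now fix a gene and suppress its index. Write $d=2q+2$.

**Step 1: deterministic bounds.** Let $\Pi$ be a measure of mass at most one on pairs $(t,u)$, where $u$ has at most $d$ coordinates, each in $[-1,1]$. Suppose that, for a sufficiently small constant $c_0$,
$$\int uu^\top d\Pi\succeq\frac\kappa2I,\qquad\int\min(1,t^2/M^2)\,d\Pi\le c_0.\tag{10}$$
Put $F_\Pi(\zeta)=\int\{\rho_M(t-u^\top\zeta)-\rho_M(t)\}\,d\Pi$.

For all three losses, $\psi'$ is bounded and is at least $1/2$ on $[-1/4,1/4]$. Also $\Pi(|t|>M/8)\le64c_0$. Hence $\nabla^2F_\Pi\succeq\kappa I/8$ on $\mathcal B$. Let $\hat\zeta$ minimize $F_\Pi+\lambda\|\cdot\|_1$ over $\mathcal B$. Comparing objective values gives, for every $\zeta^*\in\mathcal B$,
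$$\|\hat\zeta-\zeta^*\|_2\le K\{\|\nabla F_\Pi(\zeta^*)\|_\infty+\lambda\}.\tag{11}$$

For (E), the restriction to $\mathcal B$ has no effect. The first part of (10) and $\|u\|_2^2\le d$ imply, for $\zeta\ne0$,
$$\Pi\big(|u^\top\zeta|>\sqrt\kappa\,\|\zeta\|_2/2\big)\ge\kappa/(4d).$$
If $\zeta\notin\mathcal B$, then $|u^\top\zeta|>c'M$ on this set, where $c'=\sqrt{\kappa/d}/16$. The set $\{|t|>c'M/2\}$ has mass at most $4c_0/c'^2\le\kappa/(8d)$. Thus $\int\rho_M(t-u^\top\zeta)\,d\Pi\ge c''M^2$, with $c''>0$ independent of $c_0$. On the other hand, $\int\rho_M(t)\,d\Pi\le c_0M^2$. For $c_0<c''$, every point outside $\mathcal B$ is worse than $0$.

**Step 2: a reference point with the correct interaction.** For large $M$, the laws of $(A,(1,Z))$ and $(B,(1,X))$ satisfy (10). Apply (11) to each, with $\lambda=0$ and $\zeta^*=0$. Since $|\psi_M(r)|\le K|r|$, the minimizers have norm at most $K$ and are interior to $\mathcal B$. The residuals $\tilde A=A-a_0-a_1Z$ and $\tilde B=B-b_0-b_1^\top X$ therefore have bounded $k$th moments, and
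$$E\{(1,Z)\psi_M(\tilde A)\}=0,\qquad E\{(1,X^\top)\psi_M(\tilde B)\}=0.\tag{12}$$

Set $\zeta^*=(a_0+b_0,b_1^\top,a_1,\gamma^\top)^\top$. Then $\|\zeta^*\|_1\le K$ and $T-\mathbf u^\top\zeta^*=\tilde A+\tilde B$.

Every coordinate of $\mathbf u$ is a product $PQ$, with $P\in\{1,Z\}$ and $Q\in\{1,X_1,\ldots,X_q\}$. By independence,
$$
\begin{aligned}
E\{PQ\,\psi_M(\tilde A+\tilde B)\}={}&E\{P\psi_M(\tilde A)\}\,E\{Q\psi_M'(\tilde B)\}+E\{P\psi_M'(\tilde A)\}\,E\{Q\psi_M(\tilde B)\}\\
&+E\{PQ\,D_M(\tilde A,\tilde B)\}.
\end{aligned}
$$
The first two terms vanish by (12). Lemma 2, independence and $s\le k$ bound the third by $Ka(M)$ in absolute value. Since $|\psi_M|\le KM$, C3 gives
$$\big\|E\{\mathbf u\,\psi_M(T^\circ-\mathbf u^\top\zeta^*)\}\big\|_\infty\le K\{a(M)+M\varepsilon\}.\tag{13}$$

**Step 3: sampling error.** Let $f$ be a function of $(T^\circ,\mathbf u)$ with $|f|\le b$ and $Ef^2\le v$. Apply Bernstein's inequality to $f$, $f^2$ and $1(T^\circ>\tau)$. The last two applications give $n^{-1}\sum f_i^2\le2v+2b^2L/n$ and $n_\tau\le2n\varepsilon+2L$. Then apply Lemma 3 conditionally on the event times and covariates. With probability at least $1-7e^{-L}$,
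$$\Big|\sum_i\omega_if_i-Ef\Big|\le K\Big\{\sqrt{vL/n}+b(\varepsilon+L/n)\Big\}.\tag{14}$$

Let $\Pi$ put mass $\omega_i$ at $(y_i,\mathbf u_i)$, and recall that $y_i=T_i^\circ$ whenever $\omega_i>0$. Apply (14) to the entries of $\mathbf u\mathbf u^\top$ and to $\min\{1,(T^\circ/M)^2\}$. The latter has mean at most $9\sigma^2/M^2+\varepsilon$. This verifies (10).

Next apply (14) to the coordinates of the score in (13), with $b=KM$ and $v=K(1+\varepsilon M^2)$. Using $2\sqrt{\varepsilon L/n}\le\varepsilon+L/n$, we find
$$\|\nabla F_\Pi(\zeta^*)\|_\infty\le K\Big\{\sqrt{L/n}+M(\varepsilon+L/n)+a(M)\Big\}.$$
Now (11) gives (3) for the minimizer over $\mathcal B$.

For (E), this is the unrestricted minimizer by Step 1. For (H), its $\ell_1$ norm is at most $K+KM(\varepsilon+L/n)<M/8$. Convexity and local strong convexity then make it the unique unrestricted minimizer. A union bound over genes proves (3).

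For the population statement, take $\Pi$ to be the law of $(T^\circ,\mathbf u)$ and $\lambda=0$, and use (11) and (13) in the same way. $\square$

## Proof of Proposition 1

Let all covariates be independent random signs, and let $\xi\sim N(0,1)$. Consider $T=\xi$ and the $p$ alternatives $T=tZ_jX_1+\xi$, with $0<t\le1$. Each satisfies C1-C2 for every gene, with $A=0$.

Two laws at total variation distance at most $\varepsilon/(1-\varepsilon)$ have a common $\varepsilon$-contamination (Chen et al., 2018, proof of Theorem 5.1). For $t=\varepsilon$, this applies to the null and the first alternative, conditionally on the covariates. Every functional then has bias at least $\varepsilon/2$ under one of the two. Likewise, under one of the two, any estimator has error at least $\varepsilon/2$ with probability at least $1/2$.

For $t^2=\log p/(5n)$, each alternative has $n$-sample Kullback-Leibler divergence $(\log p)/10$ from the null. Under this bound, every test among the $p+1$ hypotheses has maximal error probability bounded away from zero (Tsybakov, 2009, Theorem 2.5). The parameters are $t$ apart, so the estimation error is at least $t/2$ with such a probability. Taking the larger of the two bounds completes the proof. $\square$

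## Proof of Theorem 3

We first choose $h$ small, and then $\varepsilon_0$ small. All $O(\cdot)$ constants are absolute.

**Step 1: removing the normal error.** Put $S=T^\circ-\xi$ and $M^2=\theta+1>1$. We have
$$E\exp\{-(x+\xi)^2/\theta\}=(\sqrt\theta/M)\exp(-x^2/M^2).$$
The problem is therefore to minimize $F_j(\zeta)+\lambda'\|\zeta\|_1$, where, with loss (E),
$$F_j(\zeta)=E\rho_M(S-\mathbf u_j^\top\zeta),\qquad\lambda'=\lambda M^3/(2\sqrt\theta).$$

**Step 2: localization.** For uncontaminated subjects, $|S|\le4h$. Also
$$\min(x^2,1)/4\le\rho_M(x)\le x^2/2.$$
Hence $F_j(0)\le8h^2+\varepsilon(M_0+4h)^2/2\le9h^2$. If a fitted value is at least $20h$ in absolute value in any of the four cells, then $F_j\ge16(1-\varepsilon)h^2>9h^2$. All minimizers therefore lie in the interior of the compact convex set
$$\mathcal K=\{\zeta:|\mathbf u_j^\top\zeta|\le20h\text{ in every cell}\}.$$

On $\mathcal K$, uncontaminated residuals are at most $24h$ in absolute value, and there $\psi_M'\ge3/4$. Everywhere, $|\psi_M'|\le1$. The risk within each cell thus has second derivative in $[1/2,1]$. Since $E\mathbf u_j\mathbf u_j^\top=I$, we have $\nabla^2F_j\succeq I/2$ on $\mathcal K$. The minimizer exists and is unique.

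**Step 3: proof of (i).** Let $\lambda=0$, and write $m_{z,x}$ for the fitted value at $(Z_1,X)=(z,x)$. When $Z_1=-1$, the law of $S$ given $X$ is symmetric, so $m_{-1,-1}=m_{-1,1}=0$.

In cell $(1,-1)$, $S$ has the law of $A=h(3Z_2-1)+\gamma_4Z_4$ given $Z_1=1$. Here $EA=0$, $EA^3=2h^3$ and $|A|\le3h$. Thus
$$|m_{1,-1}|\le2|E\psi_M(A)|\le2E|A|^3\le54h^3.$$
Put $\tilde A=A-m_{1,-1}$ and $B=hZ_3$. These variables are independent, $E\psi_M(\tilde A)=E\psi_M(B)=0$, and $E\tilde A^3=2h^3+O(h^5)$. By (9),
$$E\psi_M(\tilde A+B)=ED_M(\tilde A,B)=M^{-4}\{4h^5+O(h^7)\}\ge2h^5M^{-4}.$$

In cell $(1,1)$, the mean score at the point $m_{1,-1}$ is
$$(1-\varepsilon)E\psi_M(\tilde A+B)+\varepsilon E\psi_M(M_0+\tilde A+B).$$
The argument in the second term lies in $[M_0/2,3M_0/2]$. That term is therefore nonnegative, and it is at least $\varepsilon M_0/20$ when $M\ge M_0$. The mean score is at least
$$h^5M^{-4}+1(M\ge M_0)\,\varepsilon M_0/20\ge h^5\varepsilon^{4/5}.$$
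The second derivative of the cell risk lies in $[1/2,1]$, so $m_{1,1}-m_{1,-1}\ge h^5\varepsilon^{4/5}$. Hence
$$\tilde\gamma_1(0,\theta)\ge h^5\varepsilon^{4/5}/4=5\gamma_4.$$

**Step 4: proof of (ii).** Suppose first that $\lambda'\le\gamma_4$. At the penalized minimizer for gene 1, $\|\nabla F_1\|_\infty\le\lambda'$, so $\|\nabla F_1\|_2\le2\lambda'$. By strong convexity, this point is within $4\lambda'$ of the unpenalized minimizer. Therefore $\tilde\gamma_1(\lambda,\theta)\ge\gamma_4>0$.

Suppose next that $\lambda'>\gamma_4$. Minimize the penalized criterion for gene 4 with the coefficients of $Z_4$ and $Z_4X$ fixed at zero. By the comparison with $0$ in Step 2, the solution $\bar\zeta$ lies in the interior of $\mathcal K$. Its residual is $S_0+\gamma_4Z_4X$, where $(S_0,X)$ is independent of $Z_4$. For $Q\in\{1,X\}$, we have $E\{Z_4Q\,\psi_M(S_0)\}=0$. Since $|\psi_M'|\le1$,
$$\big|E\{Z_4Q\,\psi_M(S_0+\gamma_4Z_4X)\}\big|\le\gamma_4<\lambda'.$$
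Thus $\bar\zeta$ satisfies the Karush-Kuhn-Tucker conditions for the full problem on $\mathcal K$. It is the unique minimizer, and $\tilde\gamma_4(\lambda,\theta)=0$. The two cases together prove (ii). $\square$
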